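\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\dd}{\bar d}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Heteroskedasticity Reveals the Rank of a Count Matrix\\ Below the Marchenko--Pastur Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

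\begin{document}
\maketitle

\begin{abstract}
Spectral estimators of the rank of an $m\times n$ Poisson matrix with $m\asymp n$, such as biwhitening, detect a component only if its singular value is at least of order $\sqrt n$ times the noise level. They also need at least order $n$ counts in total. We show that neither requirement is intrinsic. For matrices whose rows and columns have independent latent variables, we find the order of the detection boundary for one additional component over an unknown generic low-rank background, at every level of sparsity. The boundary is determined by two integers: the sizes of the smallest rooted trees whose counts correlate with the two factors of the component. The Marchenko--Pastur scale $\sqrt n$ is the degenerate case in which no tree does. Given at least order $n$ counts, a generic component is detectable as soon as its normalized singular value diverges. With fewer counts than rows, a generic $r$'th component of small fixed relative size becomes detectable at $n^{1-1/(2e_r+1)}$ counts, where $e_r$ is the number of edges of the $r$'th smallest rooted tree. This gives $n^{2/3}$ for rank $2$, $n^{4/5}$ for ranks $3$ and $4$, $n^{6/7}$ for ranks $5$ to $8$, and so on. One polynomial-time estimator attains all these boundaries, with a finite-sample guarantee against overestimation, and we prove matching lower bounds for all estimators. We also find the number of counts needed to estimate the singular values.
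\end{abstract}

\section{Introduction}
Consider a count matrix $Y\in\R^{m\times n}$ with independent entries $Y_{i,j}\sim\operatorname{Poisson}(X_{i,j})$, where $X$ has an unknown low rank $r$. The standard estimators of $r$ normalize $Y$ and count the singular values that lie above the spectrum of the noise. They miss any component that stays inside that spectrum. This paper asks which components are undetectable by every method, and how many counts are needed to reveal the rank.

We take $m\le n$ with $m/n\to\gamma\in(0,1]$, and use the latent variable model
\begin{equation}
X_{i,j}=\frac dn\,W(\xi_i,\zeta_j), \label{eq:model}
\end{equation}
where the $\xi_i$ and $\zeta_j$ are unobserved, independent and uniform on $[0,1]$, and $W$ is an unknown bounded kernel of finite rank. This describes every product of two factor matrices with bounded i.i.d.\ rows. The parameter $d=d_n>0$ is the order of the number of counts per row. It may tend to zero or to infinity at any rate. We write
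\[
N=nd,\qquad \dd=\min\{1,d\},
\]
so that $N$ is the order of the total count. To study a weak component, we take
\begin{equation}
W=W_\delta=W_0+\delta\,u\otimes v, \label{eq:weak}
\end{equation}
where the \emph{background} $W_0$ has rank $r-1\ge1$, $(u\otimes v)(x,y)=u(x)v(y)$, and $\delta=\delta_n$ may tend to zero. If the noise is scaled to have entrywise variances of order one, the $r$'th singular value of the signal has order
\[
\sigma=\delta\sqrt N .
\]

\subsection{Spectral thresholds}
Landa, Zhang and Kluger~\cite{LZK} introduced \emph{biwhitening}, a scaling of the rows and columns of $Y$ after which the noise follows the Marchenko--Pastur (MP) law. For dense matrices they proved that thresholding just above the MP edge $\sqrt m+\sqrt n$ asymptotically does not overestimate the rank. Later work removed the need for a known relation between the mean and the variance~\cite{Dyson,BRINE}. By Weyl's inequality, such a rule misses the $r$'th component when $\sigma=o(\sqrt n)$. The scale $\sigma\asymp\sqrt n$, or $\delta^2d\asymp1$, is that of the transition in spiked models~\cite{BBP,BGN} and of the Kesten--Stigum threshold for sparse spectral methods~\cite{DM}. In particular, it requires $N\gtrsim n$.

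This scale cannot be improved in the worst case. It is the detection limit for centered isotropic spikes~\cite{OMH,PWBM}, and a bounded variance profile changes only the constant in the threshold~\cite{GKKZ,ZM}. It is also the minimax scale for testing whether a network has rank one~\cite{JKL}. Likewise, testing independence in an $m\times n$ table needs order $n$ samples in the worst case~\cite{DK}. These lower bounds concern particular priors, and do not identify the boundary for a given kernel.

\subsection{Information outside the spectrum}
Row and column sums are known to be informative. The tests for non-additivity of Tukey~\cite{Tukey} and Mandel~\cite{Mandel} look for an interaction that is aligned with both main effects or with one of them. Cammarata and Ke~\cite{CK} combine degrees and cycle counts to test against an Erd\H{o}s--R\'enyi graph. Bickel, Chen and Levina~\cite{BCL} fit block models from counts of tree-shaped patterns, including at bounded degree. What the collection of all tree densities determines about a kernel is described in~\cite{GR,HHL}. To our knowledge, this literature gives neither the detection boundary for the rank in~\eqref{eq:weak} nor the number of counts needed when $d\to0$.

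We use several established ideas. Our matrix of tree densities is a connection matrix in the sense of~\cite{FLS}, and is related to the Hankel matrix of a tree series~\cite{BL}. Validating directions on a held-out part of the counts follows~\cite{CRRY}. Lower bounds by matching low-order moments or small subgraph counts appear in~\cite{Valiant,KW}.

\subsection{Our approach and contributions}
View $Y$ as a bipartite multigraph with one edge for each count. Pick a count, and record the numbers of other counts in its row and in its column. If $X$ has rank one, these two numbers are nearly independent. If a second component is correlated with both the row sums and the column sums of $X$, they are not. The dependence is carried by paths of three counts. There are order $nd^3$ such paths, so $N\gg n^{2/3}$ counts suffice. The information comes from the unequal row and column variances, which are what biwhitening is designed to remove.

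Higher ranks require larger trees. For a finite rooted tree $S$ with $|S|$ edges, whose root has the subtrees $S^1,\ldots,S^q$ attached to it, define the \emph{tree functions}
\begin{equation}
f_S=\prod_{i=1}^q Wg_{S^i},\qquad g_S=\prod_{i=1}^q W^Tf_{S^i}. \label{eq:trees}
\end{equation}
Here $W$ acts as an integral operator, and both functions equal $1$ for the one-vertex tree. Let $k$ be the least number of edges of a tree whose function $f_S$, computed for $W_0$, correlates with $u$, after $u$ is normalized as in Section~\ref{sec:normal}. Define $\ell$ in the same way for $v$. Our main result, Theorem~\ref{thm:main}, states that for a generic background the rank can be recovered when
\begin{equation}
\sigma^2\,\big(\dd^{\,k}+n^{-1/2}\big)\big(\dd^{\,\ell}+n^{-1/2}\big) \label{eq:I}
\end{equation}
tends to infinity, and that no estimator recovers it when~\eqref{eq:I} tends to zero. We set $\dd^{\,\infty}=0$, also when $\dd=1$.

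For $d\gtrsim1$ the boundary is therefore $\sigma\asymp1$, $n^{1/4}$ or $n^{1/2}$, according to whether two, one or none of $k,\ell$ are finite. The first case is the generic one, and it improves on the MP edge by a factor $\sqrt n$. For $d\to0$ the values of $k$ and $\ell$ matter. List the unlabeled rooted trees as $S_1,S_2,\ldots$ by increasing size, breaking ties in a fixed way, and put $e_r=|S_r|$. Generically $k=\ell=e_r$, which gives Table~\ref{tab}. By Otter's theorem~\cite{Otter}, $e_r\sim\log r/\log 2.9557\ldots$ as $r\to\infty$.

\begin{table}[h]
\centering
\caption{Order of the total count at which the rank (Theorem~\ref{thm:generic}, with small fixed $\delta$) and the singular values (Theorem~\ref{thm:spectrum}) of a generic kernel can be recovered.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$r$ & $1$ & $2$ & $3$--$4$ & $5$--$8$ & $9$--$17$ & $18$--$37$\\ \hline
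$e_r$ & $0$ & $1$ & $2$ & $3$ & $4$ & $5$\\ \hline
Rank & & $n^{2/3}$ & $n^{4/5}$ & $n^{6/7}$ & $n^{8/9}$ & $n^{10/11}$\\ \hline
Singular values & $n^{1/2}$ & $n^{3/4}$ & $n^{5/6}$ & $n^{7/8}$ & $n^{9/10}$ & $n^{11/12}$\\ \hline
\end{tabular}
\end{table}

All our boundaries for the rank are attained by Algorithm~\ref{alg}, in which $P_\cU$ denotes the orthogonal projection onto $\cU$. The only prior information it uses is an upper bound $\lambda$ on the Poisson parameters, which may be loose by a constant factor.

\begin{algorithm}
\caption{Rank estimation from tree counts and singular vectors}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Count matrix $Y$, bound $\lambda\ge\max_{i,j}X_{i,j}$, error level $\eta\in(0,1)$.
\Statex Carry out Steps 1--5 for each positive integer $L\le\log m$, and return $\hat r=\max_L\hat r_L$.
\State Assign each count independently and uniformly to one of $L+3$ matrices $Y_1,\ldots,Y_L$, $Y_{\rm sv}$, $Y_{\rm ext}$, $Y_{\rm test}$.
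\State For each rooted tree $S$ with $|S|\le L$, give its edges distinct labels in $\{1,\ldots,L\}$. Compute $\hat f_S\in\R^m$ and $\hat g_S\in\R^n$ by~\eqref{eq:trees}, with entrywise products and with $Y_e$ in place of $W$ on the edge labeled $e$.
\State Zero out the rows and columns of $Y_{\rm sv}$ whose sum exceeds $2n\lambda$. For each $s\le L$, take the $s$ leading left singular vectors, scaled to length $\sqrt m$, and let $\hat a_i\in\R^s$ list their $i$'th entries. Record these vectors, and the vector of values of each monomial of degree at most $L$ at the points $\hat a_i/\max\{1,\|\hat a_i\|/L\}$. Do the same for the right singular vectors, scaled to length $\sqrt n$.
\State Let $\cU_0\subset\R^m$ and $\cV_0\subset\R^n$ be spanned by the vectors from Steps 2 and 3. Put $\cU=\cU_0+Y_{\rm ext}\cV_0$ and $\cV=\cV_0+Y_{\rm ext}^T\cU_0$.
\State Let $\hat r_L$ count the singular values of $P_\cU Y_{\rm test}P_\cV$ above $(2^L\lambda\dim\cU\dim\cV/\eta)^{1/2}$.
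\end{algorithmic}
\end{algorithm}

Section~\ref{sec:main} states the main results. Section~\ref{sec:beyond} treats backgrounds that are not generic, and Section~\ref{sec:spectrum} treats the singular values. The proofs are in the appendices.

\section{Method derivation and main results}\label{sec:main}
A \emph{kernel of rank $s$} is a function $W(x,y)=a(x)^Tb(y)$, where $a,b:[0,1]\to\R^s$ are bounded and each has linearly independent coordinates in $L^2$. These coordinates span the \emph{column space} and the \emph{row space} of $W$, respectively. A kernel is \emph{positive} if its essential infimum is positive. We write $\PP_W$ for the law of $Y$ under~\eqref{eq:model}, $\TV$ for the total variation distance, and $\sigma_s(\cdot)$ for the $s$'th largest singular value.

\subsection{The tree matrix and a normal form}\label{sec:normal}
Abbreviate $f_i=f_{S_i}$ and $g_i=g_{S_i}$. The \emph{tree matrix} of $W$ is the infinite array
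\[
M(W)=\big(\ip{f_i}{Wg_j}\big)_{i,j\ge1},
\]
and $M_s(W)$ is its leading $s\times s$ block. The $(i,j)$ entry is the density in $W$ of the tree formed by joining the roots of $S_i$ and $S_j$. Since the rank of $M(W)$ is at most that of $W$, an invertible block certifies a lower bound on the rank.

\begin{defn}
A kernel $W_0$ of rank $s$ is \emph{regular} if $M_s(W_0)$ is invertible. A pair $(u,v)$ of nonzero bounded functions is in \emph{normal form} for $W_0$ if $\ip{f_i}{u}=\ip{g_i}{v}=0$ for all $i\le s$. The \emph{orders} of $u$ and $v$ are
\[
k=\inf\{|S|:\ip{f_S}{u}\ne0\},\qquad \ell=\inf\{|S|:\ip{g_S}{v}\ne0\},
\]
with $\inf\emptyset=\infty$. All tree functions in this definition are those of $W_0$.
\end{defn}

If $W_0$ is regular, any $u$ and $v$ outside its column and row spaces can be brought to normal form by subtracting unique elements of these spaces. The next lemma shows that the normal form also arises from the full kernel.

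\begin{lem}[Normal form]\label{lem:normal}
Let $W$ be a kernel with tree functions $f_i,g_i$.
\begin{enumerate}
\item If a kernel $W'$ satisfies $(W-W')g_i=0$ and $(W-W')^Tf_i=0$ for $i\le s$, then $W'$ has the same $f_i$ and $g_i$ as $W$ for $i\le s+1$.
\item If $W$ has rank $r$ and $M=M_{r-1}(W)$ is invertible, then
\begin{equation}
W_0=\sum_{i,j<r}(M^{-1})_{i,j}\,(Wg_i)\otimes(W^Tf_j) \label{eq:nystrom}
\end{equation}
is regular of rank $r-1$, and $W=W_0+u\otimes v$ with $(u,v)$ in normal form for $W_0$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:algebra}. For example, every positive kernel $W_0=a\otimes b$ of rank one is regular. Normal form then means $\int u=\int v=0$, and the order of $u$ is the least $k$ with $\int ua^k\ne0$. If $W_0$ is constant, so that the background noise is homoskedastic, then $k=\ell=\infty$.

\subsection{The detection boundary}
The subspaces in Algorithm~\ref{alg} are independent of the counts on which they are tested. This controls overestimation without the model~\eqref{eq:model}.

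\begin{prop}[No overestimation]\label{prop:valid}
For every $m$, $n$ and every matrix $X$ with entries in $[0,\lambda]$, we have $\Pr\{\hat r>\operatorname{rank}X\}\le\eta$.
\end{prop}
The proof is in Appendix~\ref{app:power}. In all asymptotic statements, $\eta$ is fixed and $(d/n)\sup W\le\lambda=O(d/n)$.

\begin{defn}\label{def:govern}
Fix $W_0$, $u$ and $v$. An expression $\cI$ in $n,d,\delta$ \emph{governs} the model~\eqref{eq:weak} if there is $\delta_0\in(0,1]$ such that the following hold for all sequences $d>0$ and $\delta\in(0,\delta_0]$.
\begin{enumerate}
\item[(a)] If $\cI\to\infty$, then $\Pr\{\hat r\ge r\}\to1$, and hence $\Pr\{\hat r=r\}\ge1-\eta-o(1)$.
\item[(b)] If $\cI\to0$, then there are positive kernels $W'$ of rank $r-1$ with $\|W'-W_0\|_\infty=O(\delta)$ and $\TV(\PP_{W_\delta},\PP_{W'})\to0$.
\end{enumerate}
\end{defn}
In case (b), any estimator that returns $r$ under $W_\delta$ overestimates the rank under $W'$ with asymptotically the same probability, whatever its running time.

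\begin{thm}[Detection boundary at every sparsity]\label{thm:main}
Let $W_0$ be a positive regular kernel of rank $r-1$, and let $(u,v)$ be in normal form, with orders $k,\ell\le\infty$. Then the model~\eqref{eq:weak} is governed by
\[
\cI=\delta^2N\big(\dd^{\,k}+n^{-1/2}\big)\big(\dd^{\,\ell}+n^{-1/2}\big).
\]
\end{thm}
The proof is in Appendix~\ref{app:govern}. The four terms of $\cI$ have a direct meaning. A fraction $\dd^{\,k}$ of the rows are roots of a tree that carries information on $u$, and a fraction $\dd^{\,\ell}$ of the columns carry information on $v$. Order $N\dd^{\,k+\ell}$ counts join an informative row to an informative column, and each contributes $\delta^2$. Alternatively, one side can be handled by a sum of squares over its coordinates, at the cost of a factor $n^{-1/2}$. Paying this cost on both sides gives $\delta^2d$, the spectral condition.

\subsection{Generic matrices}
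Write $W_0=a^Tb$. Let $\Phi$ be the $r\times r$ matrix of inner products between the tree functions $f_1,\ldots,f_r$ of $W_0$ and the coordinates of $(a,u)$. Define $\Psi$ likewise from $g_1,\ldots,g_r$ and $(b,v)$. We call $(a,b,u,v)$ \emph{generic} if
\[
Q_r(a,b,u,v)=\det M_{r-1}(W_0)\,\det\Phi\,\det\Psi\ne0 .
\]
No normal form is assumed here. Note that $Q_r$ is a continuous polynomial on $(L^\infty)^{2r}$.

\begin{prop}\label{prop:generic}
For all $s\ge1$ and $r\ge2$, the polynomials $\det M_s(a^Tb)$ on $(L^\infty)^{2s}$ and $Q_r$ on $(L^\infty)^{2r}$ are not identically zero. Hence the factors of regular kernels, and the generic quadruples, form dense open sets.
\end{prop}

\begin{thm}[Generic detection boundary]\label{thm:generic}
If $(a,b,u,v)$ is generic and $W_0$ is positive, then the model~\eqref{eq:weak} is governed by $\delta^2N\dd^{\,2e_r}$. In particular, the boundary is $\sigma\asymp1$ when $N\gtrsim n$, and it is $N\asymp n^{1-1/(2e_r+1)}$ for fixed $\delta\le\delta_0$.
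\end{thm}
The proofs are in Appendices~\ref{app:algebra} and~\ref{app:govern}. The two bounds meet for an algebraic reason. The block $M_r$ certifies rank $r$ using trees with at most $2e_r+1$ edges. The kernel~\eqref{eq:nystrom} has rank $r-1$ and reproduces the density of every smaller tree.

\section{Beyond regular backgrounds}\label{sec:beyond}
\subsection{Many counts per row}
When $d\to\infty$, which includes the setting of~\cite{LZK}, the factors of the background can be estimated by singular vectors, and regularity is not needed. Let $\E[u\mid a]$ denote the conditional expectation of $u(\xi_1)$ given $a(\xi_1)$.

\begin{thm}\label{thm:dense}
Let $W_0=a^Tb$ be any positive kernel of rank $r-1$, and let $u,v$ be nonzero and bounded. Suppose that $\E[u\mid a]$ either vanishes, in which case put $\alpha=0$, or lies outside the column space of $W_0$, in which case put $\alpha=1$. Suppose the same of $\E[v\mid b]$ and the row space, and define $\beta$ accordingly. Then, for sequences with $d\to\infty$, the model~\eqref{eq:weak} is governed by
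\[
\delta^2N\big(\alpha+n^{-1/2}\big)\big(\beta+n^{-1/2}\big).
\]
\end{thm}
The proof is in Appendix~\ref{app:govern}. As an example, suppose that the $r$ factors on each side are independent, positive and nonconstant, as in the simulations of~\cite{LZK}, and that they are bounded and bounded away from zero. Then $\E[u\mid a]$ is a positive constant. It is not a linear combination of the coordinates of $a$, since every nontrivial combination has positive variance. Thus $\alpha=\beta=1$, and a weak $r$'th factor is detected as soon as $\sigma\to\infty$.

\subsection{Fewer counts than rows}
For a fixed kernel, regular or not, the tree matrix determines how much of the rank can be revealed by $o(n)$ counts.

\begin{thm}\label{thm:sublinear}
Let $W$ be a positive kernel, and let $\rho$ be the rank of $M(W)$.
\begin{enumerate}
\item If $d\to0$, there is a positive kernel $W'$ of rank $\rho$ with $\TV(\PP_W,\PP_{W'})\to0$.
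\item Suppose that an invertible $\rho\times\rho$ submatrix of $M(W)$ has its rows and columns indexed by trees with at most $k$ and $\ell$ edges, respectively. If $N\gg n^{1-1/(k+\ell+1)}$, then $\Pr\{\hat r\ge\rho\}\to1$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:fixed}; the first part uses the quotient construction of~\cite{GR}. By the second part, $N\gg n^{1-1/(2e_r+1)}$ counts reveal the rank of every positive regular kernel of rank $r$. At the other extreme, suppose that $W$ has constant row and column integrals, so that the noise needs no biwhitening. Then every tree function is constant and $\rho=1$, whatever the rank of $W$.

\section{Estimating the singular values}\label{sec:spectrum}
Existing estimators of the spectrum of a signal rely on cycle counts or closely related polynomials~\cite{KV,TV}. When $d\to0$ the data contain no cycles with high probability, but trees can replace them. In this section $d$ is known, which fixes the scale of $W$.

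\begin{thm}\label{thm:spectrum}
Let $W$ be a positive kernel of rank $r\ge1$.
\begin{enumerate}
\item If $W$ is regular and $N\gg n^{1-1/(2e_r+2)}$, its singular values are consistently estimated by a procedure that depends only on $Y$, $r$ and $d$.
\item There is a positive kernel $W'$ of rank $r$, with a strictly larger sum of squared singular values, such that $\TV(\PP_W,\PP_{W'})\to0$ whenever $N\ll n^{1-1/(2e_r+2)}$.
\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app:fixed}. Note that the lower bound holds at every positive kernel.

\section{Discussion}
The MP edge gives the right order for a component about which the rest of the matrix says nothing. For a generic component it does not, because the background supplies a few directions in which to look. Our results quantify this effect from the dense regime down to matrices in which almost all rows are empty.

The results have several limits. They determine the order of the boundary and not its constant. They concern a fixed rank and kernels that are bounded above and below. The constants depend on the conditioning of the tree matrix, which may be poor for large $r$, and we have not tested the algorithm on data. Two cases of~\eqref{eq:weak} remain open. The first is a background that is not regular, with $d$ bounded; this includes community detection near the Kesten--Stigum threshold. The second is a pair $(u,v)$ that is neither generic nor normalized as in Theorem~\ref{thm:main} or~\ref{thm:dense}. In that case the background~\eqref{eq:nystrom} moves with $\delta$, and other rates may occur.

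\begin{appendices}

\section{Proofs of Lemma~\ref{lem:normal} and Proposition~\ref{prop:generic}}\label{app:algebra}
\begin{proof}[Proof of Lemma~\ref{lem:normal}]
The subtrees attached to the root of $S_i$ have fewer edges than $S_i$, so their indices are less than $i$. Part 1 follows from~\eqref{eq:trees} by induction on $i$.

For part 2, formula~\eqref{eq:nystrom} gives $W_0g_i=Wg_i$ and $W_0^Tf_i=W^Tf_i$ for $i<r$. By part 1, the two kernels have the same $f_i,g_i$ for $i\le r$. Hence $M_{r-1}(W_0)=M$, and $W_0$ is regular of rank $r-1$. The operator $W-W_0$ vanishes on $\ker W$ and on $g_1,\ldots,g_{r-1}$. Since $M$ is invertible, these span a subspace of codimension one. Thus $W-W_0$ has rank one, and its factors are orthogonal to $f_i$ and $g_i$ for $i<r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The constant kernel shows that $\det M_1\not\equiv0$. Assume that $\det M_s\not\equiv0$. We show that $Q_{s+1}\not\equiv0$ and $\det M_{s+1}\not\equiv0$.

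The Gram determinant of the monomials of degree at most $e_{s+1}$ in the $s$ coordinates of $a$ is a polynomial in $a$. It is nonzero when $a$ is uniformly distributed on $[0,1]^s$. A product of nonzero polynomials is nonzero, so we can choose $a,b$ such that $W_0=a^Tb$ is regular and these monomials are linearly independent, both for $a$ and for $b$.

By regularity, $h_i=W_0g_i$, $i\le s$, is a basis of the column space. By~\eqref{eq:trees}, the functions $f_1,\ldots,f_{s+1}$ are distinct monomials in $h_1,\ldots,h_s$ of degree at most $e_{s+1}$, so they are linearly independent. Choose $u$ in their span with $\ip{f_i}{u}=0$ for $i\le s$ and $\ip{f_{s+1}}{u}=1$, and choose $v$ likewise. The leading $s\times s$ blocks of $\Phi$ and $\Psi$ satisfy $\Phi_s\Psi_s^T=M_s(W_0)$, so they are invertible. Since $\Phi$ and $\Psi$ are block triangular, $Q_{s+1}\ne0$. By Lemma~\ref{lem:normal}, $M_{s+1}(W_0+u\otimes v)=\Phi\Psi^T$, which is invertible. This completes the induction.

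Density follows because a polynomial has finitely many zeros on any line through a point where it does not vanish.
\end{proof}

\section{Analysis of Algorithm~\ref{alg}}\label{app:power}
Given $X$, the $L+3$ parts of $Y$ are independent Poisson matrices with mean $X/(L+3)$.

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
The noise $\mathcal E=Y_{\rm test}-X/(L+3)$ is independent of $(\cU,\cV)$, so
\begin{equation}
\E\big[\|P_\cU\mathcal EP_\cV\|_F^2\mid\cU,\cV\big]=\sum_{i,j}\operatorname{Var}(\mathcal E_{i,j})(P_\cU)_{i,i}(P_\cV)_{j,j}\le\lambda\dim\cU\dim\cV. \label{eq:noise}
\end{equation}
By Markov's inequality, $\|P_\cU\mathcal EP_\cV\|$ exceeds the threshold of Step 5 with probability at most $2^{-L}\eta$. Otherwise Weyl's inequality gives $\hat r_L\le\operatorname{rank}(P_\cU XP_\cV)\le\operatorname{rank}X$. Sum over $L$.
\end{proof}

For the rest of this appendix $L$ is fixed, and $C$ denotes constants that do not depend on $n,d,\delta$. We give $\R^m$ and $\R^n$ the \emph{averaged} inner products, and denote adjoints by $*$. Put
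\[
\bW=X/d,\qquad \hat\bW_e=(L+3)Y_e/d,\qquad \Sigma_s=\sigma_s(P_\cU\bW P_\cV).
\]
Given the latent variables, $\hat\bW_e$ has mean $\bW$ and independent entries of variance at most $C/N$. We compute $\hat f_S,\hat g_S$ with $\hat\bW_e$ and $\hat\bW_e^*$ in place of $Y_e$ and $Y_e^T$, which changes them only by scalars. We write $Z\gtrsim_Pz$ if $z/Z$ is asymptotically bounded in probability.

The $s$'th Euclidean singular value of $P_\cU XP_\cV$ is $d\sqrt{m/n}\,\Sigma_s$. The dimensions of $\cU$ and $\cV$ are bounded, so by~\eqref{eq:noise} both the noise and the threshold in Step 5 are $O_P(\sqrt{d/n})$. Therefore
\begin{equation}
N\Sigma_s^2\to\infty\ \text{in probability}\quad\Longrightarrow\quad\Pr\{\hat r\ge s\}\to1. \label{eq:goal}
\end{equation}
Each lemma below has a counterpart with rows and columns exchanged.

\begin{lem}[Tree counts]\label{lem:features}
Let $W$ be nonnegative and uniformly bounded, let $|S|=k\le L$, and let $\phi$ be bounded. Then
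\[
\E\|\hat f_S\|^2\le C\dd^{-k},\qquad \E\big|\ip{\hat f_S}{\phi(\xi)}-\ip{f_S}{\phi}\big|^2\le\frac{C}{n\dd^{\,k}} .
\]
\end{lem}
\begin{proof}
Condition on the latent variables. Distinct edges use independent matrices, so the mean $\tilde f_S$ of $\hat f_S$ is given by~\eqref{eq:trees} with $\bW$ in place of $W$. Its entries are bounded. We claim that
\begin{equation}
|\operatorname{Cov}(\hat f_S(i),\hat f_S(i'))|\le C\dd^{-|S|}(\mathbf 1_{i=i'}+1/n), \label{eq:cov}
\end{equation}
and likewise for $\hat g_S$. Every tree is built from single vertices by two operations. Merging the roots of two trees multiplies two independent vectors entrywise. If these have means $\mu,\mu'$ and covariances $c,c'$, the product has covariance $c_{i,i'}c'_{i,i'}+c_{i,i'}\mu'_i\mu'_{i'}+c'_{i,i'}\mu_i\mu_{i'}$, so~\eqref{eq:cov} is preserved. Attaching a new root replaces $\hat g$ by $\hat\bW_e\hat g$, which has covariance
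\[
\sum_{j,j'}\bW_{i,j}\bW_{i',j'}\operatorname{Cov}(\hat g(j),\hat g(j'))+\mathbf 1_{i=i'}\sum_j\operatorname{Var}\big((\hat\bW_e)_{i,j}\big)\,\E\hat g(j)^2 .
\]
If the tree of $\hat g$ has $q$ edges, the two terms are at most $C\dd^{-q}/n$ and $C\mathbf 1_{i=i'}\dd^{-q}/d$. This proves~\eqref{eq:cov}. It gives the first assertion, and bounds the conditional variance of $\ip{\hat f_S}{\phi(\xi)}$ by $C/(n\dd^{\,k})$.

The same induction, now over the latent variables, gives $\E\|\tilde f_S-f_S(\xi)\|^2\le C/n$. Indeed, products of bounded vectors preserve this bound, and
\[
\bW\tilde g-(Wg)(\xi)=\bW\big(\tilde g-g(\zeta)\big)+\big[\bW g(\zeta)-(Wg)(\xi)\big],
\]
where each entry in brackets is, given $\xi_i$, an average of $n$ independent bounded centered variables. Finally, $\ip{f_S(\xi)}{\phi(\xi)}$ has mean $\ip{f_S}{\phi}$ and variance at most $C/n$.
\end{proof}

The next lemma is a standard consequence of two known results.
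\begin{itemize}
\item If $Z$ is an $m\times n$ matrix with independent centered entries, and every row and column sum of its variances is at most $\nu$, then $\E\|Z\|\le C(\sqrt\nu+\max_{i,j}\|Z_{i,j}\|_{L^p}\sqrt{\log n})$ with $p=O(\log n)$. This is~\cite[Corollary 3.6]{BvH} after symmetrization.
\item Let $A$ be the adjacency matrix of a graph on $n'$ vertices with independent edges of maximal probability $D/n'$. With probability at least $1-1/n'$, deleting the edges at any set of at most $10n'/D$ vertices gives a matrix $A'$ with $\|A'-\E A\|\le C(\sqrt D+\sqrt{D'})$, where $D'$ is the largest remaining degree~\cite[Theorem 2.1]{LLV}.
\end{itemize}

\begin{lem}[Trimming]\label{lem:trim}
Let $\tilde\bW$ be $(L+3)/d$ times the matrix obtained from $Y_{\rm sv}$ in Step 3. If $d\to\infty$, then $\|\tilde\bW-\bW\|=O_P(d^{-1/2})$.
\end{lem}
\begin{proof}
Condition on the latent variables. Since $n\lambda\asymp d$, each row or column is zeroed with probability at most $e^{-d/C}$. If $d\ge\log^3n$, none is zeroed with high probability. The first result then applies, because a centered Poisson variable with parameter $x$ has $L^p$ norm at most $C(\sqrt{xp}+p)$.

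If $d<\log^3n$, put $A=\min\{Y_{\rm sv},1\}$ entrywise. With high probability at most $n/d^2$ rows and columns are zeroed, so the second result applies to the bipartite graph of $A$. With probability $1-O(d^4/n)$, every row and column of $Y_{\rm sv}-A$ has sum at most one, so each of its submatrices has norm at most one. Also $\|\E Y_{\rm sv}-\E A\|\le n\lambda^2=o(1)$.
\end{proof}

Now consider~\eqref{eq:weak}, with $u,v$ outside the column and row spaces of $W_0=a^Tb$. Let $\bA:\R^r\to\R^m$ have the rows $(a(\xi_i),u(\xi_i))$, and let $\bB:\R^r\to\R^n$ have the rows $(b(\zeta_j),v(\zeta_j))$. Their singular values converge in probability to positive constants, and
\begin{equation}
\bW=\bA\operatorname{diag}(1,\ldots,1,\delta)\,\bB^*. \label{eq:factor}
\end{equation}
Put $\theta_u=\sigma_r(P_{\cU_0}\bA)^2$ and $\theta_v=\sigma_r(P_{\cV_0}\bB)^2$.

\begin{lem}[The initial subspaces]\label{lem:theta}
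The following hold when $L$ is large enough and $\delta_0$ is small enough.
\begin{enumerate}
\item Suppose that $r$ tree functions $f_S$ of $W_0$, with $|S|\le k$, have an invertible matrix of inner products with the coordinates of $(a,u)$. If $n\dd^{\,k}\to\infty$, then $\theta_u\gtrsim_P\dd^{\,k}$.
\item If $\delta^2d\to\infty$, then $\theta_u\gtrsim_P1$.
\item If $d\to\infty$ and $\E[u\mid a]$ lies outside the column space of $W_0$, then $\theta_u\gtrsim_P1$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\hat F:\R^r\to\R^m$ has its columns in $\cU_0$, then
\begin{equation}
\sigma_r(P_{\cU_0}\bA)\ge\sigma_r(\hat F^*\bA)/\|\hat F\|. \label{eq:F}
\end{equation}

1. Take the corresponding vectors $\hat f_S$ as columns. The tree functions of $W_\delta$ are within $O(\delta)$ of those of $W_0$. By Lemma~\ref{lem:features}, $\hat F^*\bA$ is within $O(\delta_0)+o_P(1)$ of the given invertible matrix, and $\|\hat F\|^2=O_P(\dd^{-k})$. Apply~\eqref{eq:F}.

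2. Let $P_s$ project onto the $s$ leading left singular vectors of $\tilde\bW$. For every matrix $T$ of rank at most $s$,
\begin{equation}
\|(I-P_s)T\|\le\sigma_{s+1}(\tilde\bW)+\|\tilde\bW-T\|\le2\|\tilde\bW-T\|. \label{eq:wedin}
\end{equation}
Take $s=r$ and $T=\bW$. By~\eqref{eq:factor} and Lemma~\ref{lem:trim}, $\|(I-P_r)\bA\|=O_P(\delta^{-1}d^{-1/2})=o_P(1)$. The range of $P_r$ lies in $\cU_0$.

3. By part 2 and passage to subsequences, we may assume that $\delta\to0$. Choose the coordinates of $a$ to be orthonormal. Apply~\eqref{eq:wedin} with $s=r-1$ and with $T$ the part of $\bW$ that comes from $W_0$. It shows that there are orthogonal matrices $O$ with $m^{-1}\sum_i\|O\hat a_i-a(\xi_i)\|^2\to0$ in probability. If $L\ge\sup\|a\|$, the same holds for the truncated points $\hat a_i'$ of Step 3, since projection onto a centered ball is a contraction that commutes with $O$.

Polynomials in $a$ are dense among the square-integrable functions of $a$. Hence there is a polynomial $q$ such that $q(a)$ is orthogonal to the coordinates of $a$ and $\ip{q(a)}{u}\ne0$. Let $\hat F$ have the rows $(O\hat a_i',q(O\hat a_i'))$. For $L\ge\deg q$ its columns lie in $\cU_0$, and its entries are bounded. Moreover, $\hat F^*\bA$ converges to the matrix of inner products between $(a,q(a))$ and $(a,u)$, which is triangular and invertible. Apply~\eqref{eq:F}.
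\end{proof}

\begin{lem}[One informative side suffices]\label{lem:combine}
We always have $\Sigma_r^2\ge\delta^2\theta_u\theta_v$. Furthermore, if $\theta_u\gtrsim_P\alpha_n$ and $t=\delta^2N\alpha_n/\sqrt n\to\infty$, then $N\Sigma_r^2\to\infty$ in probability.
\end{lem}
\begin{proof}
The first claim follows from~\eqref{eq:factor}. For the second, let $J$ be an isometry from $\R^r$ onto the range of $P_{\cU_0}\bA$, which has dimension $r$ with high probability. Put $H=\bW^*J$ and $\tau=\sigma_r(H)$. By~\eqref{eq:factor}, $\tau^2\gtrsim_P\delta^2\alpha_n$, that is, $N\tau^2\gtrsim_Pt\sqrt n$.

The columns of $\hat\bW_{\rm ext}^*J=H+Z$ lie in $\cV$. Given $J$ and the latent variables, $Z$ has independent centered rows whose entries have variance at most $C/d$. Writing $P_H$ for the projection onto the range of $H$, we get $\|Z\|=O_P(d^{-1/2})$ and $\|P_HZ\|=O_P(N^{-1/2})$. In particular $\|P_HZ\|\le\tau/2$ with high probability. On that event, for a unit vector $x$ and $h=\|Hx\|\ge\tau$,
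\[
\|P_\cV Hx\|\ge\frac{\ip{Hx}{(H+Z)x}}{\|(H+Z)x\|}\ge\frac{h^2}{2(h+\|Z\|)}\ge\frac14\min\Big\{\tau,\frac{\tau^2}{\|Z\|}\Big\}.
\]
Since $\Sigma_r\ge\sigma_r(P_\cV H)$, it follows that $N\Sigma_r^2\gtrsim_P\min\{t\sqrt n,\,t^2\}$.
\end{proof}

\section{Indistinguishable kernels}\label{app:lower}
\begin{prop}\label{prop:lower}
Fix $K\ge2$. Suppose that $W_0=a^Tb$ and $W_\delta=W_0+\delta u\otimes v$ take values in $[1/K,K/2]$, where $0<\delta\le1$ and $|u|,|v|\le K$. The kernels may depend on $n$.
\begin{enumerate}
\item There is $c=c(K)\in(0,1)$ such that, if $d\le c$ and the orders of $u,v$ are at least $k,\ell$, then
\begin{equation}
\KL(\PP_{W_\delta}\|\PP_{W_0})\le C\big(\delta^2nd^{k+\ell+1}+\delta^4nd^{2\min\{k,\ell\}+2}+\delta^2d^2\big), \label{eq:KL}
\end{equation}
where $C$ depends only on $K,k,\ell$.
\item Let $\alpha,\beta\in\{0,1\}$, where $\alpha=0$ is allowed only if $\E[u\mid a]=0$, and $\beta=0$ only if $\E[v\mid b]=0$. If $\delta^2N(\alpha+n^{-1/2})(\beta+n^{-1/2})\to0$, then $\TV(\PP_{W_\delta},\PP_{W_0})\to0$.
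\end{enumerate}
\end{prop}

\subsection{Proof of part 1}
Generate $Y$ in two steps. First draw a bipartite multigraph $\Gamma$ with independent $\operatorname{Poisson}(Kd/n)$ edge multiplicities, independently of the latent variables. Then keep each edge $(i,j)$ with probability $W(\xi_i,\zeta_j)/K$. The kept edges have law $\PP_W$. The law of $\Gamma$ does not depend on $W$, and given $\Gamma$ the patterns of kept edges on distinct connected components are independent. Revealing $\Gamma$ can only increase the divergence, so
\begin{equation}
\KL(\PP_{W_\delta}\|\PP_{W_0})\le\E\sum_{T}\KL_T, \label{eq:components}
\end{equation}
where $T$ runs over the components of $\Gamma$ and $\KL_T$ is the divergence between the two laws of the pattern on $T$.

\emph{Tree components.} Let $T$ be a tree with $q$ edges, and fix a pattern. Let $w_e=W_0/K$ on kept edges and $w_e=1-W_0/K$ on the others. Under $W_\delta$ the pattern has probability
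\[
p_\delta=\int\prod_{e\in T}\Big(w_e\pm\frac\delta K\,u\otimes v\Big)=\sum_{H\subseteq E(T)}\delta^{|H|}c_H ,
\]
where the integral is over the latent variables of $T$, and $c_H$ has $\pm u\otimes v/K$ on the edges of $H$ and $w_e$ elsewhere. Since $w_e\ge K^{-2}$, we have $|c_H|\le K^{3|H|}p_0$.

The integral $c_H$ factors over the connected pieces of $T-H$. Consider a piece that meets exactly one edge of $H$, at a row vertex. Its factor is $\ip{u}{\phi}$, where $\phi$ is the integral of $\prod w_e$ over the other vertices of the piece. Expanding the terms $1-W_0/K$ expresses $\phi$ as a linear combination of tree functions $f_S$, with $|S|$ at most the number of edges of the piece. So the factor vanishes unless the piece has at least $k$ edges. At a column vertex, it vanishes unless the piece has at least $\ell$ edges.

If $|H|=1$, there is one such piece of each kind, so $c_H=0$ unless $q\ge k+\ell+1$. If $|H|\ge2$, contracting the pieces gives a tree with at least two leaves, so $c_H=0$ unless $q\ge2\min\{k,\ell\}+2$. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is at most the largest value of $(p_\delta/p_0-1)^2$. Hence
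\[
\KL_T\le(1+K^3)^{2q}\big(\delta^2\,\mathbf 1_{q\ge k+\ell+1}+\delta^4\,\mathbf 1_{q\ge2\min\{k,\ell\}+2}\big).
\]
By Cayley's formula, the expected number of trees with $q$ edges in $\Gamma$ is at most
\[
\binom{2n}{q+1}(q+1)^{q-1}\Big(\frac{Kd}{n}\Big)^q\le2en\,(2eKd)^q .
\]
For small $c$, summing the geometric series gives the first two terms of~\eqref{eq:KL}.

\emph{Other components.} Revealing the latent variables as well gives $\KL_T\le C\delta^2q$ for a component with $q$ edges. Every edge of a component that is not a tree lies in a subgraph formed by a cycle and a possibly empty path attached to it. Here two parallel edges count as a cycle. Such a subgraph with $q$ edges is a path on $q$ vertices together with an edge from the last vertex to an earlier one, so the expected number of them is at most $2q(Kd)^q$. Therefore
\begin{equation}
\E\,\#\{\text{edges in components that are not trees}\}\le\sum_{q\ge2}2q^2(Kd)^q\le Cd^2. \label{eq:cycles}
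\end{equation}
This gives the last term of~\eqref{eq:KL}. \qed

\subsection{Proof of part 2}
We use the second moment method. Reveal all $a(\xi_i)$ and $b(\zeta_j)$, which have the same law under both kernels. Given them, $Y$ has independent Poisson entries under $W_0$. Put $u_i=u(\xi_i)$ and $v_j=v(\zeta_j)$, and let $u_i',v_j'$ be conditionally independent copies. Under $\operatorname{Poisson}(x)$, the product of the likelihood ratios of $\operatorname{Poisson}(x+y)$ and $\operatorname{Poisson}(x+y')$ has mean $e^{yy'/x}$. So the conditional $\chi^2$ divergence satisfies
\[
1+\chi^2=\E\exp(\kappa\,s^TRt),\qquad \kappa=\frac{\delta^2d}{n},\quad s_i=u_iu_i',\quad t_j=v_jv_j',\quad R_{i,j}=\frac1{W_0(\xi_i,\zeta_j)} .
\]
The $s_i$ and $t_j$ are conditionally independent and bounded, and $R$ is fixed with bounded entries. It suffices to bound $\chi^2$ by a deterministic sequence that tends to zero.

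In all cases $1+\chi^2\le\exp(C\kappa n^2)=\exp(C\delta^2N)$, which settles $\alpha=\beta=1$. If $\alpha=0$, the $s_i$ are centered, and Hoeffding's lemma gives
\[
1+\chi^2\le\E\exp\Big(C\kappa^2\sum_i(Rt)_i^2\Big)\le\exp(C\kappa^2n^3)=\exp(C\delta^4N^2/n).
\]
This settles $(\alpha,\beta)=(0,1)$, and $(1,0)$ is symmetric. If $\alpha=\beta=0$, each $(Rt)_i$ is centered and sub-Gaussian with variance proxy $Cn$. By Jensen's inequality, the middle expression above is at most
\[
\max_i\E\exp\big(C\kappa^2m(Rt)_i^2\big)\le(1-C\kappa^2n^2)^{-1/2}=(1-C\delta^4d^2)^{-1/2},
\]
which tends to one. \qed

\section{Proofs of Theorems~\ref{thm:main},~\ref{thm:generic} and~\ref{thm:dense}}\label{app:govern}
It suffices to prove each assertion along a further subsequence of an arbitrary subsequence. We take $\delta_0$ small enough that all kernels involved are bounded away from zero, and then take $K$ large enough for Proposition~\ref{prop:lower}. Labels (a) and (b) refer to Definition~\ref{def:govern}.

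\begin{proof}[Proof of Theorem~\ref{thm:main}]
By regularity, no nonzero element of the column space of $W_0$ is orthogonal to $f_1,\ldots,f_{r-1}$. So $u$ lies outside that space. The same holds for $v$, and $W_\delta$ has rank $r$.

(a) Suppose that $k<\infty$, and let $S$ be a tree with $k$ edges and $\ip{f_S}{u}\ne0$. By the normal form, $k\ge e_r$. The matrix of inner products between $f_1,\ldots,f_{r-1},f_S$ and $(a,u)$ is block triangular and invertible. Hence Lemma~\ref{lem:theta} gives $\theta_u\gtrsim_P\dd^{\,k}$ whenever $n\dd^{\,k}\to\infty$. This condition follows from $N\dd^{\,k}\to\infty$, because $N\le n$ or $\dd=1$. The same applies to $\theta_v$ and $\ell$.

We may assume that one of the four terms of $\cI$ diverges. If $\delta^2N\dd^{\,k+\ell}\to\infty$, use the first claim of Lemma~\ref{lem:combine}. If $\delta^2N\dd^{\,k}/\sqrt n\to\infty$ or $\delta^2N\dd^{\,\ell}/\sqrt n\to\infty$, use the second claim or its counterpart for columns. If $\delta^2d\to\infty$, then $\theta_u,\theta_v\gtrsim_P1$ by Lemma~\ref{lem:theta}, and the first claim applies again. In each case $N\Sigma_r^2\to\infty$, and~\eqref{eq:goal} concludes.

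(b) Take $W'=W_0$. If $d\le c$, the right side of~\eqref{eq:KL} is at most $C(\cI+\cI^2)$, and Pinsker's inequality applies. If $d>c$, then $\dd^{\,k}\asymp\alpha:=\mathbf 1_{k<\infty}$ and $\dd^{\,\ell}\asymp\beta:=\mathbf 1_{\ell<\infty}$. To apply part 2 of Proposition~\ref{prop:lower}, we check that $k=\infty$ implies $\E[u\mid a]=0$. The functions $W_0g_i$, $i<r$, form a basis of the column space, and every monomial in them is a tree function. So $u$ is orthogonal to all polynomials in the bounded vector $a$, as required. The same holds for $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $\cI=\delta^2N\dd^{\,2e_r}$.

(a) Since $\Phi$ and $\Psi$ are invertible, Lemma~\ref{lem:theta} gives $\theta_u,\theta_v\gtrsim_P\dd^{\,e_r}$. Hence $N\Sigma_r^2\gtrsim_P\cI$, and~\eqref{eq:goal} applies.

(b) For small $\delta$ the matrix $M_{r-1}(W_\delta)$ is invertible. Let $W'$ be the kernel~\eqref{eq:nystrom} formed from $W_\delta$. It is a smooth function of $\delta$ in the supremum norm, and it equals $W_0$ at $\delta=0$. So $W'$ is positive and within $O(\delta)$ of $W_\delta$. By Lemma~\ref{lem:normal}, $W_\delta=W'+\delta\,\tilde u\otimes\tilde v$, where $\tilde u,\tilde v$ are uniformly bounded and in normal form for $W'$. Every tree with fewer than $e_r$ edges has index less than $r$, so both orders are at least $e_r$.

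If $d\le c$, apply~\eqref{eq:KL} with background $W'$ and $k=\ell=e_r$. Its first two terms are at most $\cI$. The third is at most $\cI$ if $nd^{2e_r-1}\ge1$, and at most $n^{-2/(2e_r-1)}$ otherwise. If $d>c$, then $\delta^2N\le C\cI$, and part 2 of Proposition~\ref{prop:lower} applies with $\alpha=\beta=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The hypotheses imply that $u$ and $v$ lie outside the column and row spaces of $W_0$. Assertion (b) is part 2 of Proposition~\ref{prop:lower}. For (a), part 3 of Lemma~\ref{lem:theta} gives $\theta_u\gtrsim_P1$ if $\alpha=1$, and $\theta_v\gtrsim_P1$ if $\beta=1$. If both equal one, use the first claim of Lemma~\ref{lem:combine}. If exactly one does, use the second. If $\alpha=\beta=0$, then $\delta^2d\to\infty$, and we use part 2 of Lemma~\ref{lem:theta} with the first claim.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sublinear} and~\ref{thm:spectrum}}\label{app:fixed}
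\begin{proof}[Proof of Theorem~\ref{thm:sublinear}]
1. Let $\Pi$ and $\Pi'$ be the conditional expectations given all the $f_S$ and all the $g_S$, respectively. Then $W'=\Pi W\Pi'$ is a positive kernel. The span of the $f_S$ is an algebra of bounded functions that contains $1$, so it is dense in the range of $\Pi$. The same holds for the $g_S$ and $\Pi'$. Thus $W'$ has rank $\rho$.

Since $Wg_S$ is itself a tree function, $W'g_S=Wg_S$, and similarly $W'^Tf_S=W^Tf_S$. So the two kernels have the same tree functions. In the construction of Appendix~\ref{app:lower}, the probability of a pattern on a tree component is a polynomial in the integrals of these functions. The two laws therefore agree whenever $\Gamma$ is a forest. By~\eqref{eq:cycles}, this has probability $1-O(d^2)$.

2. The assumption says that $N\dd^{\,k+\ell}\to\infty$. Let $\hat F$ and $\hat G$ have as columns the vectors $\hat f_S$ and $\hat g_S$ for the trees that index the submatrix. Write $W=a^Tb$, and apply Lemma~\ref{lem:features} to the coordinates of $a$ and $b$. It shows that $\hat F^*\bW\hat G$ converges in probability to the submatrix. Hence
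\[
\Sigma_\rho^2\ge\frac{\sigma_\rho(\hat F^*\bW\hat G)^2}{\|\hat F\|^2\|\hat G\|^2}\gtrsim_P\dd^{\,k+\ell},
\]
and~\eqref{eq:goal} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
1. Put $M=M_r(W)$, $G_1=(\ip{Wg_i}{Wg_j})_{i,j\le r}$ and $G_2=(\ip{W^Tf_i}{W^Tf_j})_{i,j\le r}$. As in the proof of Lemma~\ref{lem:normal}, $W=\sum_{i,j\le r}(M^{-1})_{i,j}(Wg_i)\otimes(W^Tf_j)$. So the squared nonzero singular values of $W$ are the eigenvalues of $M^{-T}G_1M^{-1}G_2$. Each entry of $M$, $G_1$ and $G_2$ equals $\ip{f_S}{1}$ or $\ip{g_S}{1}$ for a tree with at most $2e_r+2$ edges. Since $n\dd^{\,2e_r+2}\to\infty$, Lemma~\ref{lem:features} provides consistent estimates of all these entries. The claim follows by continuity of eigenvalues.

2. Replace $W(x,y)$ by $W(2x\bmod1,y)$, which changes neither $\PP_W$ nor the singular values. Let $u=1$ on $[0,1/2)$ and $u=-1$ elsewhere. Then $u$ is orthogonal to the column space and to every $f_S$, so its order is infinite. By counting dimensions, the row space contains a nonzero $v$ orthogonal to $g_1,\ldots,g_{r-1}$. Its order is at least $e_r$.

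For a small fixed $\varepsilon>0$, the kernel $W'=W+\varepsilon u\otimes v$ is positive. It has the same row space as $W$, and hence rank $r$. Its squared Hilbert--Schmidt norm exceeds that of $W$ by $\varepsilon^2\|v\|^2$. By~\eqref{eq:KL} with background $W$,
\[
\KL(\PP_{W'}\|\PP_W)\le C\big(nd^{2e_r+2}+d^2\big)\to0. \qedhere
\]
\end{proof}

\end{appendices}

\end{document}
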